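# On Scheduling a Single Machine with Piecewise Linear Costs: Tight Bounds on the Size of MIP Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ jobs with release dates and deadlines, to be run without preemption on one machine so as to minimize a sum of piecewise linear completion costs. When the data cut the horizon into $m$ intervals, the interval-indexed MIP of Baptiste and Sadykov has $O(nm)$ variables and constraints. We reduce this to $O(n\sqrt m)$. More precisely, if each cost has at most $k\le m$ pieces, then $O(n\sqrt k+n\log\min\{m,n\})$ variables and constraints suffice. For weighted tardiness and earliness-tardiness, this gives $O(n\log n)$ instead of $O(n^2)$. For all $n$ and $2\le k\le m$, our bound is worst-case optimal up to a constant factor among MIPs with continuous and binary variables that represent every canonical schedule at its true cost. The construction is deterministic when $\log n=O(\sqrt k+\log m)$ and randomized otherwise. The results concern size, and not the strength of LP relaxations.

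**Keywords:** Mixed Integer Program, Scheduling, Permutation Network, Lower Bound

## 1 Introduction

A set $N=\{1,\dots,n\}$ of jobs is to be run on one machine without preemption. Job $j$ needs $p_j>0$ time units within its window $[r_j,d_j]$. We write $C_j$ for its completion time and $S_j=C_j-p_j$ for its starting time. The cost of a schedule is $\sum_jF_j(C_j)$.

Let $0=e_0<e_1<\dots<e_m=T$ be time points that include all release dates and deadlines. Each function $F_j$ is given by at most $k\le m$ *pieces*. A piece consists of an interval $[a,b]$, whose ends are among the $e_u$, and a linear function $f+wt$. Job $j$ must complete within one of its pieces, and $F_j(t)$ is the least value $f+wt$ among its pieces containing $t$. We assume neither convexity nor monotonicity nor continuity. Logarithms are in base 2, and $\mu=\min\{m,n\}$.

This is the problem of Baptiste and Sadykov [1], who use one piece per interval. At a downward jump, they require a job to complete at least some $\epsilon$ after the breakpoint to obtain the lower cost. We cover this convention by adding the points $e_u+\epsilon$, which at most doubles $m$.

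The main result of [1] is a MIP with $O(nm)$ variables and constraints that describes a dominant set of schedules, called canonical, together with their costs. We call a MIP with this property a *formulation* (Definition 2). Its *size* is its number of variables plus its number of constraints. Our contribution is to determine the best possible size.

**Theorem 1**

1. *Every instance has a formulation of size $O(n\sqrt k+n\log\mu)$, and hence of size $O(n\sqrt m)$.*
2. *Every instance has a formulation with $O(nk+n\log\mu)$ nonzero coefficients.*
3. *For all $n$ and $2\le k\le m$, each of these two bounds is optimal up to a constant factor on some instance with integer data, $n$ jobs, at most $m$ intervals and at most $k$ pieces per job.*

After some basic results (Section 3), we give a simple deterministic formulation that meets both bounds when $\log n=O(\sqrt k+\log m)$ (Section 4). The remaining case is treated in Section 5, by a randomized polynomial-time construction that succeeds with probability at least $1/2$. The lower bounds are proved in Section 6.

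## 2 Literature Review

### 2.1 Generic MIP Formulations

The time-indexed formulation [15] has a strong relaxation, but its size grows with $T$. The bucket-indexed formulation of Boland, Clement and Waterer [3] uses periods as long as the shortest job, and is still pseudo-polynomial.

The disjunctive formulation of Manne [9] has a binary variable for each pair of jobs. With a standard model of the costs, its size is $O(n^2+nk)$. The interval-indexed formulation [1] has size $O(nm)$, about $2nm$ binary variables and $O(n^2m+nm^2)$ nonzeros. The best earlier bound on size that we know is therefore $O(\min\{nm,\,n^2+nk\})$. Table 1 compares it with ours.

| Costs | Earlier size | Theorem 1 |
|---|---|---|
| General ($k=m$) | $O(nm)$ | $\Theta(n\sqrt m)$ |
| Two pieces, $2\le m\le n$ | $O(nm)$ | $\Theta(n\log m)$ |
| Two pieces, $m\ge n$ | $O(n^2)$ | $\Theta(n\log n)$ |

Table 1: Worst-case sizes. Two pieces suffice for weighted tardiness, earliness-tardiness and the weighted number of late jobs.

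### 2.2 Related Techniques

Goemans [7] described the permutahedron by means of sorting networks. Friedl et al. [6] use sorting and switching networks in quadratic binary models of permutations. Expressing machine capacity through sorted lists of times is known in constraint programming [18]. Section 4 combines these ideas with the logarithmic encoding of Vielma and Nemhauser [16] and a square-root splitting in the manner of Paterson and Stockmeyer [10].

Section 5 uses the random concentrators of Pinsker [11], and the classical fact that few moments determine a sparse nonnegative vector (see [4]).

Fiorini, Rothvoß and Tiwary [5] bounded the size of linear formulations through algebraic independence. Counting parameters as they do would give only $\Omega(\sqrt{nk})$ here. To reach $\Omega(n\sqrt k)$, we combine LP duality with the method of counting products due to Shoup and Smolensky [13] (see also Raz [12]). Our bound on binary variables is an instance of the midpoint argument of Lubin, Vielma and Zadik [8].

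## 3 Basic Results

Sort the pieces of all jobs by nonincreasing ratio $w/p_j$, breaking ties by job number and then arbitrarily. Denote this order by $\prec$. Job $j$ is *inner* to interval $u$ if $e_{u-1}\le S_j$ and $C_j<e_u$. The inner jobs of an interval are consecutive in the schedule.

**Definition 1** *A feasible schedule is canonical if one can select, for each job $j$, a piece attaining $F_j(C_j)$, so that the inner jobs of each interval run in the order $\prec$ of their selected pieces.*

The definition in [1] also restricts idle time. We do not need that restriction, but all schedules used in our lower bounds obey it. The first claim is essentially from [1].

**Claim 1** *A feasible instance has an optimal schedule that is canonical.*

**Proof:** An optimum exists because the feasible set is compact and the cost is lower semicontinuous. Take an optimal schedule and select pieces attaining the costs. If a job is inner to interval $u$, then its window and its selected piece both contain $[e_{u-1},e_u]$.

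Regard the idle periods between the inner jobs of $u$ as jobs of slope zero, and sort all these jobs by Smith's rule [14], in agreement with $\prec$. The usual exchange argument holds for slopes of either sign, so the sum of the selected linear functions does not increase. The jobs remain inner and feasible. By optimality, the selected pieces still attain the costs. Repeat for each $u$. $\square$

**Claim 2** *In a canonical schedule, the sequence of selected pieces has at most $2m$ maximal $\prec$-increasing segments.*

**Proof:** A job that is not inner satisfies $S_j<e_u\le C_j$ for some $u\ge1$, and each $u$ accounts for at most one job. So there are at most $m$ such jobs. The inner jobs form at most $m$ increasing segments. $\square$

**Definition 2** *A formulation is a MIP with continuous and binary variables, including $C_1,\dots,C_n$, such that*

- *(i) in every solution, $C$ is a feasible schedule whose cost is at most the objective value;*
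- *(ii) every canonical schedule extends to a solution whose objective value equals its cost.*

By Claim 1, solving a formulation solves the problem. Sign constraints are not counted in the size. The count of nonzeros includes the objective and the right-hand sides.

## 4 The network formulation

### 4.1 Feasibility constraints

We introduce continuous variables $G_0,\dots,G_n$. For $j\in N$, the variable $G_j$ stands for the time at which the machine is handed to job $j$. We require

$$r_j+p_j\le C_j\le d_j,\qquad j\in N,\tag{1}$$

$$G_j\le C_j-p_j,\qquad j\in N,\tag{2}$$

$$(G_0,G_1,\dots,G_n)\ \text{is a permutation of}\ (0,C_1,\dots,C_n).\tag{3}$$

**Proposition 1** *A vector $C$ extends to a solution of (1)–(3) if and only if the jobs respect their windows and do not overlap.*

**Proof:** Given such a schedule, let $G_j$ be the completion time of the predecessor of $j$, or 0 if $j$ is first. Let $G_0$ be the last completion time. Then (1)–(3) hold.

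Conversely, assume (1)–(3). The number of jobs with $S_j\le t<C_j$ at a time $t\ge0$ is

$$|\{j\in N:S_j\le t\}|-|\{j\in N:C_j\le t\}|.$$

By (2), the first term is at most the number of entries of $G$ not exceeding $t$. By (3), that number is the second term plus one. $\square$

It remains to make (3) linear. A *switch* has inputs $t_1,t_2\in[0,T]$, outputs $t_3,t_4$, a binary variable $\beta$, and the constraints

$$t_3+t_4=t_1+t_2,\qquad |t_3-t_1|\le T\beta,\qquad |t_3-t_2|\le T(1-\beta).\tag{4}$$

It passes its inputs on if $\beta=0$ and exchanges them if $\beta=1$. For every $\ell$, there is an explicit network of $\sum_{i=1}^{\ell}\lceil\log i\rceil\le\ell\log\ell$ switches that can perform any permutation of $\ell$ inputs. This is the Waksman network [17, 2]. With $\ell=n+1$, it expresses (3) exactly.

### 4.2 Constraints Related to the Cost

We fix a job and omit its index. Write $\lceil\log k\rceil=h_1+h_2$ with nonnegative integers $h_1,h_2$. Repeating pieces if needed, arrange them in a table with rows $\rho\in\{0,1\}^{h_1}$ and columns $\gamma\in\{0,1\}^{h_2}$.

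Binary vectors $P\in\{0,1\}^{h_1}$ and $Q\in\{0,1\}^{h_2}$ select a row and a column. Let $H_\rho$ be the Hamming distance from $P$ to $\rho$, which is an affine function of $P$. Let $\Phi$ be the largest value of $|f|+T|w|$ over the pieces. With continuous variables $x_\gamma,y_\gamma\ge0$ and $Z$, we impose, for all $i\le h_2$ and all $\rho$,

$$\sum_\gamma x_\gamma=1,\qquad\sum_\gamma\gamma_ix_\gamma=Q_i,\tag{5}$$

$$\sum_\gamma y_\gamma=C,\qquad\sum_\gamma\gamma_iy_\gamma\le TQ_i,\qquad\sum_\gamma(1-\gamma_i)y_\gamma\le T(1-Q_i),\tag{6}$$

$$\sum_\gamma a_{\rho\gamma}x_\gamma-TH_\rho\le C\le\sum_\gamma b_{\rho\gamma}x_\gamma+TH_\rho,\tag{7}$$

$$Z\ge\sum_\gamma(f_{\rho\gamma}x_\gamma+w_{\rho\gamma}y_\gamma)-2\Phi H_\rho.\tag{8}$$

The objective is to minimize $\sum_jZ_j$.

**Proposition 2** *The constraints (1), (2), (5)–(8), together with a Waksman network for (3), give a formulation. Property (ii) holds for every feasible schedule.*

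**Proof:** The constraints (5) and (6) hold exactly when $x_Q=1$, $y_Q=C$, and all other $x_\gamma,y_\gamma$ vanish. For $\rho=P$, the constraints (7) and (8) then state that $C$ lies in piece $(P,Q)$ and that $Z\ge f_{PQ}+w_{PQ}C$. In particular, $Z\ge-\Phi$.

For $\rho\ne P$, we have $H_\rho\ge1$. Then (7) is redundant, and the right-hand side of (8) is at most $-\Phi$. Thus $C_j$ must lie in a piece, and the least possible $Z_j$ is $F_j(C_j)$. Proposition 1 completes the proof. $\square$

This formulation has $O(n2^{h_2}+n\log(nk))$ variables and $O(n2^{h_1}+n\log(nk))$ constraints. At most $(n+1)\log(n+1)+n\lceil\log k\rceil$ variables are binary.

From now on we take $|h_1-h_2|\le1$. Then (5)–(8) have size $O(\sqrt k)$ and $O(k)$ nonzeros per job. The whole formulation has size $O(n\sqrt k+n\log n)$ and $O(nk+n\log n)$ nonzeros. This proves parts 1 and 2 of Theorem 1 for $m\ge n$.

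**Example:** For earliness-tardiness with $n=m=100$, the network has 580 switches, and the formulation has 680 binary variables. The interval-indexed formulation has about 20,000.

## 5 Partitions with few intervals

When $m$ is small, a full permutation network is too large. We now enforce (3) by a smaller system that still admits all canonical schedules. The difficulty is that the order $\prec$ involves up to $nk$ pieces, and we cannot afford a variable for each.

### 5.1 Connectors

**Definition 3** *Let $X,Y$ be disjoint finite sets, with a variable $t_z\in[0,T]$, called a signal, for each $z\in X\cup Y$. A connector is a mixed-binary linear system in each solution of which the nonzero signals of $X$ and of $Y$ form the same multiset. It realizes a matching $M\subseteq X\times Y$ if every vector $t$ with $t_x=t_y$ for $xy\in M$, and $t_z=0$ for unmatched $z$, extends to a solution. A connector for a bipartite graph realizes all its matchings.*

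The definition is symmetric in $X$ and $Y$. We use four simple constructions.

- A Waksman network, with unused terminals fixed to zero, is a connector of size $O(\ell\log2\ell)$ for any graph with $|X|,|Y|\le\ell$.
- The *direct* connector for a graph has variables $\beta_{xy}\in\{0,1\}$ and $0\le t_{xy}\le T\beta_{xy}$ for each edge. At each vertex, the incident $\beta_{xy}$ sum to at most 1, and the incident $t_{xy}$ sum to the signal. Its size and its number of nonzeros are linear in the size of the graph.
- Connectors can be joined *in series* by identifying a side of one with a side of the next.
- Two connectors on $X,Y$, with signals $t'$ and $t''$, can be joined *in parallel* by $t_z=t'_z+t''_z$, $t'_z\le T\beta_z$ and $t''_z\le T(1-\beta_z)$, with $\beta_z$ binary. The result realizes any matching that splits into one realized by the first and one realized by the second.

We also need a standard form of Pinsker's concentrators. Put $\Delta=41$.

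**Claim 3** *Let $s\ge1$ be an integer, let $\kappa\ge1$, and let $I$ be a set of at most $\kappa s$ inputs. There is a bipartite graph from $I$ to at most $85s\kappa^{1/20}$ outputs in which any set of at most $s$ inputs can be matched. Its inputs have degree at most $\Delta$ and its outputs have degree at most $\kappa$.*

**Proof:** Take $b=\lceil2s\kappa^{1/20}\rceil$ outputs, and let each input draw $\Delta$ neighbours independently and uniformly. Hall's condition fails for some set of at most $s$ inputs with probability at most

$$\sum_{i=1}^s\binom{|I|}{i}\binom bi\Big(\frac ib\Big)^{41i}\le\sum_{i\ge1}\Big(\mathrm e^2\kappa\,(s/b)^{40}\Big)^i<\frac1\kappa .$$

Now split each output into as few copies of degree at most $\lfloor\kappa\rfloor$ as possible. This preserves matchings and adds at most $\Delta\kappa s/\lfloor\kappa\rfloor\le82s$ outputs. $\square$

We call such a graph an $(s,\kappa)$*-concentrator*.

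### 5.2 Connectors smaller than their graphs

In this subsection, $s,D\ge1$ are real numbers and $(X,Y,E)$ is a bipartite graph with

$$|X|\le s,\qquad|Y|\le sD^{1/8},\qquad|E|\le sD.\tag{9}$$

We let many edges share one variable. Signals then reach vertices for which they are not meant, and we separate them by their moments. This works for most edges of a matching, and recursion handles the rest.

**Claim 4** *Assume (9) and $D\ge2$. Put $\lambda=\lceil D^{1/8}\rceil$ and $s_1=\lceil s\log(2D+2)/(3\lambda)\rceil$. There is a connector of size $O(s\sqrt D)$ that realizes each matching of the graph after at most $s_1$ of its edges are deleted.*

**Proof:** *Construction.* Put $q=\lceil\sqrt D\rceil$ and $\Lambda=6\lambda$, and identify $Y$ with $\{1,\dots,|Y|\}$. Each edge receives a fixed *channel* $\chi(xy)\in\{1,\dots,q\}$, chosen below.

Each $x\in X$ has a continuous *address* $\alpha_x\in[0,|Y|]$ and binary variables $\beta_{x1},\dots,\beta_{xq}$ that sum to 1. We introduce variables for the products $\beta_{xc}t_x$ and $\beta_{xc}\alpha_x$. For an edge $xy$, we denote by $t[xy]$ and $\alpha[xy]$ these two products for $c=\chi(xy)$.

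Split the neighbours of each $y\in Y$ into at most $1+\deg(y)/(\lambda q)$ *cells* with at most $\lambda q$ members each. The members of a cell receive distinct positions $\pi(x)\in\{1,\dots,\lambda q\}$. One binary variable per cell says whether $y$ *reads* that cell. Vertex $y$ reads at most one cell, and $t_y=0$ if it reads none.

For $i=1,\dots,\Lambda$, vertex $y$ also has an integer $z_i\in\{0,\dots,\lambda q\}$, written in binary, and continuous variables $\tau_i\in[0,T]$ and $\omega_i\in[0,|Y|]$. If $y$ reads cell $B$, we require

$$\sum_{x\in B}\pi(x)^h\,t[xy]=\sum_{i=1}^\Lambda z_i^h\tau_i,\qquad\sum_{x\in B}\pi(x)^h\,\alpha[xy]=\sum_{i=1}^\Lambda z_i^h\omega_i,\qquad0\le h\le2\Lambda,\tag{10}$$

$$\tau_1=t_y,\qquad\omega_1=y,\qquad z_i\ne z_1\ \text{ for } i\ge2.\tag{11}$$

Finally, we impose

$$\sum_{x\in X}t_x=\sum_{y\in Y}t_y.\tag{12}$$

*Size.* All variables are bounded. So a product with a binary variable, a conditional equation and a condition $z_i\ne z_1$ each have an exact linearization of constant size. The vertices of $X$ thus cost $O(sq)$.

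We obtain $z_i^{h+1}\tau_i$ from $z_i^h\tau_i$ by $O(\log D)$ products with the bits of $z_i$, and likewise for $\omega_i$. These variables are shared by all cells of $y$. In total they cost $O(|Y|\lambda^2\log D)=O(sD^{3/8}\log D)$. There are at most $|Y|+|E|/(\lambda q)$ cells, each of which costs $O(\lambda)$. The size is therefore $O(s\sqrt D)$.

*The system is a connector.* Suppose that $y$ reads $B$. By linearity, (10) holds with the $h$-th power replaced by any polynomial of degree at most $2\Lambda$. Take first $\prod_i(z-z_i)^2$. The right-hand sides vanish and all terms on the left are nonnegative. Hence $t[xy]=\alpha[xy]=0$ unless $\pi(x)$ is one of the $z_i$.

Take next $\prod_{i\ge2}(z-z_i)$, which is nonzero at $z_1$. As $\omega_1=y>0$, there is an $x\in B$ with $\pi(x)=z_1$, and it satisfies $\alpha[xy]=y$ and $t[xy]=t_y$. Since $\alpha[xy]>0$, vertex $x$ has selected channel $\chi(xy)$. So $\alpha_x=y$ and $t_x=t_y$.

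Distinct readers obtain distinct vertices $x$, because $x$ has only one address. By (12), all other vertices of $X$ have signal zero.

*Realized matchings.* Fix a matching $M$. Call an edge $x'y$ *lit* if $x'$ has a partner $y'$ in $M$ with $\chi(x'y)=\chi(x'y')$. Call $xy\in M$ *jammed* if the cell of $y$ containing $x$ has more than $\Lambda$ members $x'$ with $x'y$ lit. Delete the jammed edges from $M$.

For each remaining edge $xy$, let $x$ select channel $\chi(xy)$ and address $y$, and let $y$ read the cell containing $x$. The other vertices of $X$ have signal and address zero, and the other vertices of $Y$ read nothing. In a cell that is read, at most $\Lambda$ members carry nonzero values. List their positions and values as the triples $(z_i,\tau_i,\omega_i)$, beginning with $x$, and fill the list with $(0,0,0)$. Then (10)–(12) hold.

*Choice of channels.* Draw the channels independently and uniformly. Fix $M$ and condition on the channels of its edges. The edges outside $M$ are then lit independently, each with probability at most $1/q$. Distinct edges of $M$ have distinct ends in $Y$, so they are jammed independently. Each is jammed with probability at most

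$$\binom{\lambda q}{6\lambda}q^{-6\lambda}\le(\mathrm e/6)^{6\lambda}\le2^{-6\lambda}.$$

So $M$ has $s_1$ or more jammed edges with probability at most $2^s2^{-6\lambda s_1}\le2^s(2D+2)^{-2s}$. By the inequality of arithmetic and geometric means, the number of matchings is at most $\prod_{x\in X}(1+\deg x)\le(1+D)^s$. The channels therefore work for all matchings at once, except with probability at most $(2D+2)^{-s}<1/D$. $\square$

**Proposition 3** *Every graph satisfying (9) has a connector of size $O(s\sqrt D)$.*

**Proof:** We prove a bound $c_1s\sqrt D$ by induction on $\lfloor s\rfloor$. Let $D_0$ be a large absolute constant. If $D\le D_0$, use the direct connector. If $D\ge\log^4(2s)$, use a Waksman network, whose size is $O(sD^{1/8}\log(2sD))=O(s\sqrt D)$.

Otherwise $D>D_0$ and $2s>2^{D^{1/4}}$. For $D_0$ large, it follows that $s\ge\max\{\lambda,4\Delta^2\}$ and that

$$sD^{-1/8}\le s_1=O(sD^{-1/8}\log D).$$

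In particular $|X|,|Y|\le s_1D^{1/4}$. Take $(s_1,D^{1/4})$-concentrators on $X$ and on $Y$, with output sets $X'$ and $Y'$. These sets have $O(sD^{-1/8+1/80}\log D)$ elements, which is at most $s'=s/(4\Delta^2)$ for $D_0$ large.

Join $x'\in X'$ to $y'\in Y'$ if some edge $xy\in E$ has $x$ adjacent to $x'$ and $y$ adjacent to $y'$. The new graph has at most $\Delta^2sD$ edges, so it satisfies (9) with $s'$ and $D'=4\Delta^4D$. By induction, it has a connector of size at most

$$c_1s'\sqrt{D'}=\tfrac12c_1s\sqrt D.$$

Put this connector in series between direct connectors for the two concentrators. The result realizes every matching in $E$ with at most $s_1$ edges. Joined in parallel with the connector of Claim 4, it realizes all matchings.

The total size is at most $(c_2+c_1/2)s\sqrt D$, where $c_2$ does not depend on $c_1$. It suffices to take $c_1\ge2c_2$ large enough for the first two cases. $\square$

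### 5.3 Reducing the formulation

Fix an integer $s\ge1$. A $(g,\ell)$*-layout* consists of $g$ groups, each with at most $\ell$ *sending sockets* and at most $\ell$ *receiving sockets*. A *request* is a set of at most $s$ disjoint pairs, each made of a sending and a receiving socket of the same group. A layout with many more than $s$ sockets can be folded into a smaller one.

**Claim 5** *There is a constant $\kappa^*$ with the following property. Given a $(g,\ell)$-layout with $g\ell\le\kappa s$, where $\kappa\ge\kappa^*$, there is a $(g',\ell')$-layout with $g'\ell'\le\kappa^{1/8}s$ and $\ell'\le\kappa^{1/8}\ell$. Each old socket is linked to at most $\Delta^2$ new sockets of the same kind, and every request can be moved along the links to a request of the new layout.*

**Proof:** Put $L=\min\{\ell,s\}$ and $\sigma=\lceil s/L\rceil\le2s/L$. As $g\le\kappa\sigma$, there is a $(\sigma,\kappa)$-concentrator on the old groups. Its outputs are the new groups.

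The old groups adjacent to a new group have at most $\min\{\kappa\ell,g\ell\}\le\kappa L$ sockets of each kind. For each kind, put an $(L,\kappa)$-concentrator on these sockets. Its outputs are the sockets of the new group, and its edges are the links. Then $\ell'=\lfloor85L\kappa^{1/20}\rfloor$ and $g'\ell'\le2\cdot85^2s\kappa^{1/10}$. This gives the stated bounds for $\kappa^*$ large.

Now consider a request. A set $\Gamma$ of old groups holds at most $L\min\{|\Gamma|,\sigma\}$ pairs, and is adjacent to at least $\min\{|\Gamma|,\sigma\}$ new groups. By Hall's theorem, the pairs can be assigned to adjacent new groups, with at most $L$ pairs in each. The two concentrators of a new group then match the ends of its pairs to distinct sockets. $\square$

**Proposition 4** *If $m\le n$, there is a formulation of size $O(n\sqrt k+n\log m)$, and there is one with $O(nk+n\log m)$ nonzeros.*

**Proof:** *The initial layout.* Add a dummy job 0 with one piece, placed last in $\prec$. Cut the ordered list of pieces into groups of $mk$ consecutive pieces, the last group possibly smaller. There are $g\le n/m+1$ groups. For each of its pieces, a job owns a sending and a receiving socket in the group of that piece.

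Between each two consecutive groups, place $2m$ *relays* in each direction. A relay owns a receiving socket in the group it leaves and a sending socket in the group it enters.

Jobs and relays are called *stations*. There are at most $s=5n+1$ of them. We have a $(g,\ell)$-layout with $\ell=5mk$ and $g\ell\le10nk\le\kappa s$, where $\kappa=\max\{2k,\kappa^*\}$. No variables are created for its sockets.

*The constraints.* Each station sends one signal and receives one. Job $j\in N$ sends $C_j$ and receives $G_j$. The dummy job sends 0 and receives $G_0$. A relay is constrained to send what it receives.

Apply Claim 5 with the ratios $\kappa,\kappa^{1/8},\kappa^{1/64},\dots$, as long as they are at least $\kappa^*$. Then join the following in series:

1. a connector from the sent signals to the sending sockets of the first folded layout, for the graph that joins each station to the sockets linked to its own;
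2. direct connectors along the links, up to the sending sockets of the last layout;
3. a Waksman network within each group of the last layout;
4. the analogues of steps 2 and 1 for the receiving sockets, ending at the received signals.

This system replaces (3). We keep (1), (2) and (5)–(8).

*Property (i).* The nonzero sent signals and the nonzero received signals form the same multiset. Cancelling the signals of the relays gives (3). The proofs of Propositions 1 and 2 then apply.

*Property (ii).* Take a canonical schedule and append the dummy job. The selected pieces define a walk along the line of groups. By Claim 2, the sequence has at most $2m$ maximal increasing segments and fewer than $2m$ descents. So the walk crosses each boundary at most $2m$ times in each direction.

Insert an unused relay at every crossing. We obtain a list of distinct stations, in which each one but the last has a sending socket in the same group as a receiving socket of the next. These pairs form a request. By Claim 5, it can be moved to the last layout, where the Waksman networks realize it. So each station in the list can pass its signal to the next, all other signals being zero. Every job then receives the completion time of its predecessor, or 0 if it is first, and (2) holds.

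*Size.* The graph of step 1 has at most $s$ stations, $\kappa^{1/8}s$ sockets and $\Delta^2ks$ edges. It satisfies (9) with $D=\Delta^2\kappa$, so Proposition 3 gives size $O(n\sqrt k)$. Step 2 costs $O(\kappa^{1/8}s)$, since each ratio is at most half the previous one. The last layout has $g''\ell''<\kappa^*s$ and $\ell''\le\kappa\ell$, so step 3 costs $O(n\log(2mk))$. The total is $O(n\sqrt k+n\log m)$.

For the second formulation, use direct connectors in step 1 and its analogue. They have $O(nk)$ nonzeros. $\square$

Parts 1 and 2 of Theorem 1 follow. The construction takes polynomial time, and (i) holds whatever the random choices.

To bound the probability that (ii) fails, use copies of a single $(L,\kappa)$-concentrator within each folding. Each folding, and each level of the recursion, then uses at most three random objects, with failure probabilities below $1/\kappa$ or $1/D$. These parameters exceed large constants and change by a factor of at least 2 from one level to the next. So the total failure probability is below $1/2$ when $\kappa^*$ and $D_0$ are large.

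The savings do not rely on long numbers. Claim 4 is used only when $D<\log^4(2s)$, so the powers in (10) are bounded by a polynomial in $n$.

## 6 Lower bounds

### 6.1 Variables, constraints and nonzeros

**Proposition 5** *For all $n$ and $k$, there is an instance with integer data, $k$ intervals and $k$ pieces per job with the following property. Every formulation with $n_v$ variables and $n_c$ constraints satisfies*

$$(n_v+n)(n_c+n)\ge n^2k/8\tag{13}$$

*and has at least $n(k-1)+1$ nonzeros.*

**Proof:** Let $p_j=1$ and $e_u=u(n+1)$ for $0\le u\le k$, and let all windows be $[0,e_k]$. Job $j$ has constant cost $f_{ju}$ on $[e_{u-1},e_u]$. For a map $\varphi:N\to\{1,\dots,k\}$, let $C^\varphi$ be the schedule that runs the jobs with $\varphi(j)=u$ consecutively from time $e_{u-1}$, in order of their numbers. It is canonical. Hence every formulation has this property:

$$\text{for each }\varphi,\text{ the minimum subject to }C=C^\varphi\text{ equals }\sum_jf_{j\varphi(j)}.\tag{14}$$

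*Generic costs.* Suppose first that the $f_{ju}$ are algebraically independent over $\mathbb Q$. Consider any MIP with real coefficients that satisfies (14). Collect its coefficients in a matrix $A$ so that, with $x_0=1$, the objective is $(Ax)_0$ and the constraints are $(Ax)_h\ge0$ or $(Ax)_h=0$ for $h\ge1$. Here sign constraints are included as rows.

Given $\varphi$, let $x$ attain the minimum in (14), and fix $C$ and the binary variables at their values in $x$. Duality for the remaining LP gives a vector $y$ such that $y_0=1$, $y_h(Ax)_h=0$ for $h\ge1$, and $(y^\top A)_i=0$ for every variable $i$ that is not fixed. Thus

$$y^\top Ax=\sum_jf_{j\varphi(j)}.\tag{15}$$

The partial derivative with respect to $f_{ju}$ extends from $\mathbb Q(f)$ to a derivation $\partial_{ju}$ of $\mathbb R$, that is, an additive map obeying the product rule. Indeed, $f$ extends to a transcendence basis, and in characteristic zero derivations extend to algebraic extensions. Derivations vanish on $\mathbb Q$.

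Apply $\partial_{ju}$ to (15). For each $h$, either $y_h\in\{0,1\}$ or $(Ax)_h=0$. For each $i$, either $x_i$ is rational or $(y^\top A)_i=0$. So the terms containing derivatives of $y$ or $x$ vanish, and

$$y^\top(\partial_{ju}A)\,x=\begin{cases}1,&\varphi(j)=u,\\0,&\text{otherwise.}\end{cases}\tag{16}$$

Let $B_{ju}$ be the bilinear form with matrix $\partial_{ju}A$. It does not depend on $\varphi$. The rows of the sign constraints have derivative zero, so these forms involve $n_c+1$ and $n_v+1$ variables.

For each map $\psi:N\to\{1,\dots,k\}$, consider the polynomial $\prod_jB_{j\psi(j)}$. By (16), its value at the point $(y,x)$ obtained from $\varphi$ is 1 if $\psi=\varphi$ and 0 otherwise. These $k^n$ polynomials are therefore linearly independent. They are homogeneous of degree $n$ in $y$ and of degree $n$ in $x$, so

$$k^n\le\binom{n_c+n}{n}\binom{n_v+n}{n}\le\left(\frac{\mathrm e^2(n_c+n)(n_v+n)}{n^2}\right)^n.$$

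This gives (13). Moreover, the right-hand sides of (16), viewed as functions of $\varphi$, span a space of dimension $n(k-1)+1$. So the matrices $\partial_{ju}A$ span at least this dimension. They vanish wherever $A$ does, which gives the bound on nonzeros.

*Integer costs.* The *shape* of a MIP consists of its dimensions, the types of its variables and constraints, and the positions of its nonzeros. After zero rows and unused auxiliary variables are deleted, only finitely many shapes violate one of the two bounds.

Let $W$ be the set of real vectors $f$ for which some MIP of such a shape satisfies (14). This is a first-order condition over the reals with rational parameters. By the Tarski–Seidenberg theorem, $W$ is a finite union of sets defined by equations and strict inequalities between polynomials over $\mathbb Q$.

We have shown that $W$ contains no algebraically independent vector, and such vectors are dense. So each nonempty set in the union involves a nontrivial equation. Hence some nonzero polynomial vanishes on $W$. Any integer vector $f$ at which it does not vanish gives the instance. $\square$

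Since $n_v\ge n$, inequality (13) gives $n_v+n_c\ge n\sqrt k/5$. It also shows that the exchange of variables for constraints in Section 4.2 is optimal, up to a constant factor, whenever $2^{h_1},2^{h_2}\ge\log(nk)$.

**Remark:** The two bounds of Proposition 5 also hold for models that preserve only the optimal value, provided they are given by fixed formulas. Suppose that the coefficients of a MIP are fixed rational functions of $f$ over $\mathbb Q$, and that its minimum is attained and equals the optimal cost for every algebraically independent $f$. General integer variables are allowed here. For each $\varphi$, choose such an $f$ for which $\varphi(j)$ is the cheapest piece of each job $j$. Fix the integer variables at an optimum. The vectors $x$ and $y$ can be taken over $\mathbb Q(f)$, which is isomorphic to the field of rational functions. The argument from (15) onward applies in that field.

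### 6.2 Binary variables

**Proposition 6** *For $2\le\mu\le n$, there is a total tardiness instance with integer data and $\mu$ intervals for which every formulation has at least $\frac n4\log\mu$ binary variables. If $\mu=n$, it has at least $\log n!$.*

**Proof:** Take unit jobs with windows $[0,n]$, and put $e_u=\lfloor un/\mu\rfloor$. Choose the due dates among $e_1,\dots,e_\mu$, using each at least once.

The feasible vectors $C$ are the permutations of $(1,\dots,n)$. They lie on a sphere, so the midpoint of two distinct ones is infeasible. On the other hand, the midpoint of two solutions with the same binary part is again a solution. By (i) and (ii), distinct canonical schedules therefore need distinct binary parts.

Every assignment of $e_u-e_{u-1}$ jobs to each interval $u$ gives a canonical schedule, after sorting within the intervals. Form $\lfloor n/\mu\rfloor$ batches of $\mu$ jobs, and let each batch send one job to each interval. Assign the remaining jobs in a fixed way. This yields $(\mu!)^{\lfloor n/\mu\rfloor}\ge\mu^{n/4}$ canonical schedules, and $n!$ when $\mu=n$. $\square$

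Unused binary variables can be deleted, so this is also a lower bound on nonzeros. The larger of the bounds in Propositions 5 and 6 is at least half their sum, which proves part 3 of Theorem 1. For $m\ge n$ and fixed $k\ge2$, the number $n\log n+O(n)$ of binary variables in Section 4 is optimal even in its leading constant.

## 7 Conclusions

We have determined, up to constant factors, the worst-case size and number of nonzeros of mixed-binary formulations that represent all canonical schedules. In terms of $n$ and $m$ alone, the size is $\Theta(n\sqrt m)$. For costs with two pieces, it is $\Theta(n\log\min\{m,n\})$ when $m,n\ge2$.

The formulation of Section 4 has small constants and represents every feasible schedule. So a precedence relation can be added to it by the single inequality $C_i\le C_j-p_j$, an extension proposed as future work in [1]. The constants of Section 5 are very large, and its purpose is to settle the order of growth.

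We have run no numerical experiments, and we do not claim stronger LP bounds than those of [1]. A natural next question is how strong the relaxation of a formulation of optimal size can be. Another is whether the construction of Section 5 can be made deterministic.
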